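# Wise Crowds and Groupthink: A Short Proof that Individual and Group Consistency Are Independent

Claude

*Autonomous unpublished manuscript*

## Abstract

Mayo-Wilson, Zollman, and Danks showed that bandit strategies which fail in isolation can succeed as a group, and that strategies which succeed in isolation can fail as a group. We give a short proof of both claims using only the strong law of large numbers and the conditional Borel–Cantelli lemma. The proof covers every finite set of actions and every class of strategies in the original statement, and it allows unbounded payoffs. The original model also admits infinitely many actions, and we show that both claims are false in that generality. A separate argument proves the companion theorem on reinforcement learning directly.

**Keywords:** Bandit Problems · Social Learning · Independence Thesis · Epsilon Greedy · Simulated Annealing

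## 1 Introduction

A learner in a bandit problem can discover the value of an action only if somebody tries it. When she is alone, she must perform every experiment herself. When she has neighbors, she may profit from their experiments, but she may also settle with them on an inferior action.

Each setting has its own literature. Beggs (2005) proves that a lone reinforcement learner finds the best action. Bala and Goyal (1998) study how information about an action that is played infinitely often spreads through a connected network. Mayo-Wilson, Zollman, and Danks (2010), henceforth MZD, ask whether success in one setting implies success in the other. Their main result, Theorems 4 and 5 of their report, is that neither implication holds. They later named this the *independence thesis* (2011; see also 2013). Our numbering and comparisons refer to the report. We have not checked the hypotheses of the two journal articles, and we know of no independent proof.

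MZD reach their result through ten lemmas and six propositions. We use one lemma and three propositions, besides textbook probability. There are three simplifications.

1. Payoffs are drawn in advance. Convergence of estimates is then immediate, and the success of a group can be verified on a single sample path.
2. A lone learner reduces her experimentation only when her least-tried action is tried again. Such a schedule cannot cool too quickly, so no rate has to be tuned.
3. A single argument establishes group failure for greedy and annealing strategies together.

Several ingredients are borrowed. From MZD we take the team of learners with different favorite actions, the device of cooling faster in company, and the use of an infinite product to show that a group can get stuck. Passing an optimal action from neighbor to neighbor is their argument, and goes back to Bala and Goyal. Drawing payoffs in advance is standard (Lattimore and Szepesvári, 2020, Chapter 4). Schedules governed by visit counts appear in Singh, Jaakkola, Littman, and Szepesvári (2000).

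Section 2 describes the model, Section 3 states the results, and Section 4 discusses their scope. The proof of the main theorem occupies Sections 5 and 6. Section 7 assembles it and proves the two supplementary theorems.

## 2 The model

A *network* is a countable undirected graph of learners. The *neighborhood* $N(g)$ of a learner $g$ is finite and includes $g$. A *learning problem* $\langle\Omega,A,O,p\rangle$ has a set $\Omega$ of states, a countable set $A$ of actions, and a countable set $O$ of non-negative payoffs. In state $\omega$, each play of $a$ yields an independent payoff with law $p(\cdot\mid a,\omega)$ and finite mean $\mu_a$. The set $A_\omega$ of *optimal* actions, those of greatest mean, is assumed finite and non-empty.

At each stage $n\ge1$, learner $g$ chooses an action $X_{g,n}$ and sees the actions and payoffs in $N(g)$. Her *method* assigns a distribution over $A$ to each finite history $h$ of her neighborhood. Learners randomize independently. We write $|h|$ for the number of stages in $h$ and $\varnothing$ for the empty history.

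A problem is *non-trivial* if any finite history with positive probability in a state $\omega$ also has positive probability in some state $\omega'$ with $A_\omega\cap A_{\omega'}=\emptyset$. In particular, every state then has a suboptimal action. A non-trivial problem is *difficult* if $0<p(0\mid a,\omega)<1$ for all $a$ and $\omega$.

### 2.1 The Strategies

Each strategy has non-negative initial weights $w_a$ with finite sum. A learner's *estimate* $\mathrm{EST}(a)$ is the average of the payoffs she has seen from $a$, or $w_a$ if she has seen none. Actions with the greatest estimate are her *leaders*.

**Delta-Epsilon ($\delta\epsilon$):** There is a set $A^*$ of favorite actions, and there are functions $\delta,\epsilon$ from histories to $[0,1)$, non-increasing as the history grows, with $\delta+\epsilon\le1$. The favorites together receive probability $\delta(h)$. The actions that are neither favorites nor leaders receive $\epsilon(h)$. The leaders outside $A^*$ receive the rest. Probability allotted to an empty set goes to the leaders, as in MZD's own $\delta\epsilon$ example.

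**Decreasing Epsilon Greedy ($\epsilon$G):** This is the special case $A^*=\emptyset$, $\delta=0$, $\epsilon>0$.

**Simulated Annealing (SA):** The weights are positive and the first action is fixed. There is a strictly positive transition matrix $q$, and a cooling schedule $T(h)\ge0$ that is non-decreasing as the history grows. A learner who last played $a$ moves to $b\ne a$ with probability
$$q_{a,b}\exp\big(-T(h)\max\{0,\mathrm{EST}(a)-\mathrm{EST}(b)\}\big),$$
and otherwise repeats $a$. Our proofs apply whether or not these estimates include the latest stage.

**Reinforcement Learning (RL):** The weights are positive. Action $a$ is chosen with probability proportional to $w_a$ plus the total payoff seen from $a$.

## 3 Individual and Group Consistency

Say that $g$ *converges* if $P_\omega(X_{g,n}\in A_\omega)\to1$ in every state $\omega$.

**Definition 1.** A method is *isolation consistent* (IC) if a lone learner using it converges. It is *universally consistent* (UC) if a learner using it converges in every network, whatever methods the others use.

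**Definition 2.** A non-empty sequence $M$ of methods is *group isolation consistent* (GIC) if all learners converge in every connected network whose methods are, up to order, $M$. It is *group universally consistent* (GUC) if they also converge whenever such a network is embedded in a larger one, whose other members use arbitrary methods. A set of methods is GIC (or GUC) if every sequence with that range is.

The main theorem combines MZD's Theorems 4 and 5.

**Theorem 1.** Let $A$ be finite.

(a) In every non-trivial problem, there are a sequence and a set of $\delta\epsilon$ methods that are GUC although none of their members is IC.

(b) In every difficult problem, each of the classes $\epsilon$G, $\delta\epsilon$, and SA contains an IC method $m$ such that neither $\{m\}$ nor any finite sequence $\langle m,\dots,m\rangle$ of length at least two is GIC.

When $A$ is infinite, (b) holds for the class $\epsilon$G, or for SA, exactly when that class contains an IC method.

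MZD do not require $A$ to be finite, but the hypothesis cannot be dropped.

**Theorem 2.** Let $A$ be countably infinite.

(a) There is a difficult problem in which no method is IC and no sequence of methods is GIC.

(b) There is a difficult problem with two states and payoffs in $\{0,1\}$ in which no sequence of $\delta\epsilon$ methods is GUC.

Part (a) refutes the unrestricted form of both halves of Theorem 1. Part (b) shows that bounding the payoffs would not rescue the first half.

Our last result is not needed for Theorem 1. It contains MZD's Theorem 6, which assumes a non-trivial problem with payoffs bounded above and away from zero.

**Theorem 3.** Suppose that $A$ is finite or that payoffs are bounded. Then every finite sequence of RL methods is GIC. If some state has a suboptimal action with positive mean, then no such sequence is GUC.

Any sequence of UC methods is GUC. Theorems 1 and 3 therefore also give the following.

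**Corollary 1.** In a difficult problem with finitely many actions, each of the four classes contains a method that is IC but not UC.

## 4 Discussion

Letting the least-tried action govern the schedule also closes a gap. MZD's annealing schedule $T=\log n$ gives a switching probability of order $n^{-\Delta}$, where $\Delta$ is a difference of estimates. Their proof of consistency bounds this below by a multiple of $1/n$, which requires $\Delta\le1$. The schedules used here work at every scale of payoffs.

For reinforcement learning, MZD appeal to the proof in Beggs (2005), which concerns a learner reinforced by her own choices. In a network, she is also reinforced by neighbors whose weights differ from hers. Our proof handles this by following the learner who is doing worst, and it does not use Beggs's theorem.

We do not determine which problems with infinitely many actions admit an IC method or a GUC team of $\delta\epsilon$ methods.

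## 5 Appendix - A Basic Lemma

Let $\mathcal F_n$ be generated by the first $n$ stages. We use the following form of the Borel–Cantelli lemma (Williams, 1991, Theorem 12.15).

**Lévy's lemma.** Let $E_n\in\mathcal F_n$. Almost surely, if $\sum_nP(E_n\mid\mathcal F_{n-1})=\infty$, then
$$\sum_{t\le n}\mathbf 1_{E_t}\sim\sum_{t\le n}P(E_t\mid\mathcal F_{t-1}),$$
and in particular infinitely many $E_n$ occur.

Fix a state. For each learner and each action $a$, draw in advance a *tape* of independent payoffs with law $p(\cdot\mid a,\omega)$. The tapes are independent of one another and of the learners' randomizations. A learner's $k$th play of $a$ receives the $k$th entry of her tape for $a$. Each play reads a fresh entry, so histories have the law described in Section 2.

**Lemma 1.** Almost surely, for all $g$ and $a$, learner $g$'s estimate of $a$ tends to $\mu_a$ if $a$ is played infinitely often in $N(g)$, and is eventually constant otherwise.

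**Proof:** By the strong law, almost surely the first $k$ entries of each tape for $a$ sum to $k\mu_a+o(k)$. When $g$ has seen $k$ plays of $a$, she has seen initial segments of $|N(g)|$ fixed tapes, of total length $k$. These also sum to $k\mu_a+o(k)$. If she sees only finitely many plays, her estimate stops changing. ∎

## 6 Appendix - Proofs of the Main Propositions

For $a\in A$, let $m_a$ be the following method, with all initial weights zero. At stage $n$, toss a coin that lands heads with probability $1/(n+1)$. On heads, play $a$. On tails, play a leader, choosing one other than $a$ if possible. This is a $\delta\epsilon$ method with $A^*=\{a\}$, $\delta(h)=1/(|h|+2)$, and $\epsilon=0$.

**Proposition 1.** In a non-trivial problem with $A$ finite, the set $\mathcal M=\{m_a: a\text{ is optimal in some state}\}$ is GUC, and none of its members is IC.

**Proof:** Fix $\omega$ and a connected group, inside any network, whose set of methods is $\mathcal M$. Almost surely, the conclusion of Lemma 1 holds and every member tosses infinitely many heads and infinitely many tails. Fix such a sample path. Call a member *informed* if some optimal action is played infinitely often in her neighborhood.

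Suppose $g$ is informed by the optimal action $a$, and plays $b$ on infinitely many tails. Then $\mathrm{EST}(b)\ge\mathrm{EST}(a)$ infinitely often, so $\mu_b\ge\mu_a$ by Lemma 1. Since $A$ is finite, $g$ plays optimally on all but finitely many tails. She therefore plays some optimal action infinitely often, and her neighbors in the group are informed.

A member whose favorite is optimal is informed by her own heads. By connectedness, every member is informed. Bounded convergence now gives, for each member $g$,
$$P_\omega(X_{g,n}\notin A_\omega)\le\frac1{n+1}+P_\omega(g\text{ tosses tails at stage }n\text{ and }X_{g,n}\notin A_\omega)\to0 .$$

For the second claim, let $a\in A_\omega$. Some action is suboptimal in $\omega$, so $\mu_a>0$. With positive probability, then, a lone user of $m_a$ opens with $a$ and receives a positive payoff. By non-triviality, this also has positive probability in a state where $a$ is suboptimal. From then on her estimate of $a$ is positive and all her other estimates are zero, so she plays $a$ forever. ∎

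Next let $K=|A|$ be finite and at least two, and let $k(h)$ be the number of plays in $h$ of the least-played action. Define two methods, both with all initial weights equal to one.

- The $\epsilon$G method has $\epsilon(h)=1/(k(h)+2)$. It chooses uniformly within the leaders and within the other actions.
- The SA method has $T(h)=k(h)$, all $q_{a,b}=1/K$, and any first action.

**Proposition 2.** Both methods are IC in every problem with action set $A$.

**Proof:** By Lemma 1, the estimates are almost surely bounded. So on the event that $k$ stays bounded, each action has conditional probability bounded away from zero from stage two on. By Lévy's lemma, every action is then played infinitely often, which makes $k$ unbounded. Hence, almost surely, $k\to\infty$ and all estimates tend to the true means. Eventually every optimal action's estimate exceeds every suboptimal action's estimate by a fixed positive margin.

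Let $I_n$ be the indicator that the action at stage $n$ is suboptimal. For both methods,
$$E(I_{n+1}\mid\mathcal F_n)\le(1-1/K)\,I_n+\xi_n,\qquad\text{where }0\le\xi_n\le1\text{ and }\xi_n\to0\text{ a.s.}$$
For $\epsilon$G, this holds because the left side is eventually at most $\epsilon$, which tends to zero. For SA, a suboptimal action is eventually exchanged for an optimal one with probability at least $1/K$, while the probability of the reverse move tends to zero because $T\to\infty$.

Taking expectations gives $\limsup E I_n\le(1-1/K)\limsup E I_n$. Thus $EI_n\to0$. ∎

Finally, let $A$ be countable, and take any $\epsilon$G or SA method. Its *hasty version* differs from it only on non-empty histories involving two or more learners. On those histories:

- for $\epsilon$G, put $\epsilon(h)=\epsilon(\varnothing)e^{-|h|}$ and give every action positive probability;
- for SA, put $T(h)=T(\varnothing)+|h|$.

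The number of learners is constant along a history, so the schedules remain monotone. The hasty version thus belongs to the same class as the original, and behaves identically in isolation.

**Proposition 3.** In a difficult problem, if $m$ is a hasty version, then no sequence $\langle m,\dots,m\rangle$ of finite length $d\ge2$ is GIC.

**Proof:** Fix a connected network of $d$ users of $m$, a state $\omega$, and an action $b\notin A_\omega$. By difficulty, a tape for $b$ begins with a positive entry with positive probability. Its initial averages are then all positive, and they tend almost surely to $\mu_b>0$. So for some $c\in(0,1)$, with positive probability they are all at least $2c$.

Only finitely many actions have $w_a>c$. Choose a *script* $a_1,a_2,\dots$ in which $a_1$ is a possible first action of $m$, the terms $a_1,\dots,a_L$ include $b$ and every action with $w_a>c$, and $a_n=b$ for $n>L$. By independence and difficulty, with positive probability the following hold for all $d$ learners:

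- every initial average of the tape for $b$ is at least $2c$;
- the tape for each other action in the script begins with $L$ zeros.

Fix such tapes. Everyone follows the script through stage $L+1$ with some probability $\alpha>0$, since every action has positive probability after stage one. From stage $L$ on, while the script is followed, everyone's estimate of $b$ is at least $2c$ and all other estimates are at most $c$. Under either type of method, a learner therefore leaves the script at stage $n+1$, for $n>L$, with probability at most $e^{-cn}$. So everyone follows it forever with probability at least
$$\alpha\prod_{n>L}(1-e^{-cn})^d>0 .$$
Averaging over the tapes, with positive probability everyone plays $b$ at every stage after $L$. Hence no learner converges. ∎

## 7 Appendix - Proofs of the Theorems

**Proof of Theorem 1:** Part (a) is Proposition 1, with any enumeration of $\mathcal M$ as the sequence. By Proposition 3, the hasty version of any IC $\epsilon$G or SA method satisfies (b). When $A$ is finite, Proposition 2 supplies such methods. Every $\epsilon$G method is a $\delta\epsilon$ method. ∎

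**Proof of Theorem 2:** (a) We use the familiar fact that a tiny change in a law can greatly change its mean (Bahadur and Savage, 1956; for bandits, Agrawal, Juneja, and Glynn, 2019).

Let $A=O=\{0,1,2,\dots\}$. Let $\Omega$ consist of all assignments of finite-mean laws to actions that have $0<p(0\mid a,\omega)<1$ for every $a$ and exactly one optimal action. To *raise* an action is to move some of its mass from $0$ to a positive integer. Any prescribed increase in its mean can be achieved by moving arbitrarily little mass. Raising a suboptimal action above the optimal one leaves every possible history possible, so the problem is difficult.

Suppose some learner $g$ in some network converges. Her action at stage $n$ depends on at most $\ell(n)$ payoffs, where $\ell(n)$ is $n$ times the number of learners within distance $n$ of her. By coupling, changing every law by at most $\eta$ in total variation changes the law of $X_{g,n}$ by at most $\ell(n)\eta$.

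Start with all laws uniform on $\{0,2\}$, and put $c_k=2-2^{-k}$ and $n_0=1$. At step $k\ge1$, raise action $k$ to mean $c_k$ and action $0$ to mean $c_{k-1}$, moving mass at most $2^{-k-2}/\ell(n_{k-1})$ in each. In the resulting state $\omega_k$, only $k$ is optimal. Choose $n_k>n_{k-1}$ with $P_{\omega_k}(X_{g,n_k}=k)>2/3$.

The laws converge to an assignment $\omega$ in which each retains mass at least $1/4$ at zero. Action $k\ge1$ has mean $c_k<2$, and action $0$ has mean $2$ by monotone convergence. So $\omega\in\Omega$ and $A_\omega=\{0\}$. But each law in $\omega$ is within $1/(4\ell(n_k))$ of its counterpart in $\omega_k$. Hence $P_\omega(X_{g,n_k}=k)>2/3-1/4$ for all $k\ge1$, a contradiction.

(b) Let $A=\{0,1,2,\dots\}$ and $\Omega=O=\{0,1\}$. Let $p(1\mid a,\omega)$ be $2/3$ if $a=\omega$ and $1/3$ otherwise. This problem is difficult. Work in state $0$.

Given a connected group of $\delta\epsilon$ learners, attach to one member $g$ an outsider who plays distinct non-zero actions $b_1,b_2,\dots$. Choose $b_n$ recursively so that, with probability at least $1/2$, nobody else in $N(g)$ plays it during the first $n$ stages. This is possible because those finitely many plays have a law determined by $b_1,\dots,b_{n-1}$. With probability at least $1/6$, $g$'s estimate of $b_n$ after stage $n$ is then $1$.

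If $g$ converged, she would almost surely play $0$ infinitely often, and her estimate of it would tend to $2/3$. So with probability at least $1/6-o(1)$, action $0$ would not be a leader after stage $n$. But she plays a non-leader with probability at most $\max\{\delta(\varnothing),\epsilon(\varnothing)\}<1$, which contradicts convergence. ∎

**Proof of Theorem 3:** Fix a state. For $B\subseteq A$, let $R_g(n,B)$ be $g$'s initial weight on $B$ plus the payoffs she has seen from $B$ through stage $n$. She chooses from $B$ at stage $n+1$ with conditional probability
$$\pi_g(n+1,B)=R_g(n,B)/R_g(n,A).$$
Almost surely $R_g(n,A)=O(n)$, by Lemma 1 or by boundedness.

*Failure of GUC.* Let $b$ be suboptimal with $\mu_b>0$, and give $g$ one extra neighbor who always plays $b$. Then $R_g(n,b)\ge(\mu_b+o(1))n$, so $\liminf\pi_g(n,b)>0$ almost surely. By Fatou's lemma, $g$ does not converge.

*GIC with finitely many actions.* In a finite network of RL learners, put
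$$V_g(n,B)=\sum_{f\in N(g)}\sum_{t\le n}\pi_f(t,B).$$
Positive initial weights and $R_f(n,A)=O(n)$ give $\sum_n\pi_f(n,b)=\infty$ for every $f$ and $b$. By Lévy's lemma and Lemma 1, almost surely
$$R_g(n,b)/V_g(n,b)\to\mu_b\quad\text{for all }g\text{ and }b.\tag{1}$$

Fix an optimal action $a$. We may assume $\mu_a>0$, since otherwise all actions are optimal. Put
$$\rho_n(B)=\max_g\frac{V_g(n,B)}{V_g(n,a)}.$$
Let $b$ be suboptimal and $\mu_b/\mu_a<\theta<1$. By (1), for all large $n$ and all $f$,
$$\pi_f(n+1,b)\le\theta\rho_n(b)\,\pi_f(n+1,a).\tag{2}$$
Summing (2) over $f\in N(g)$ gives $V_g(n+1,b)\le\rho_n(b)V_g(n+1,a)$. So $\rho_n(b)$ eventually decreases to a finite limit $\rho$. Summing (2) over time as well, and using $V_g(n,a)\to\infty$, gives $\rho\le\theta\rho$. Hence $\rho=0$, and $\pi_f(n,b)\to0$ by (2). When $A$ is finite, bounded convergence completes the proof.

*GIC with infinitely many actions.* Let payoffs be at most $\kappa$. List the suboptimal actions, and let $B_j$ contain all but the first $j$. The preceding argument applies to each single action. It thus suffices to show that, almost surely, for each $\eta\in(0,1/2)$ some $j$ has $\limsup_n\pi_f(n,B_j)\le2\eta$ for all $f$.

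Fix $g$ and $B$, and write $V(t)=V_g(t,B)$, which is $\mathcal F_{t-1}$-measurable. Let $D_t$ be the increment of $R_g(t,B)$ minus its conditional mean. That mean is at most $\mu_a(V(t)-V(t-1))$, with equality for $B=\{a\}$. The conditional variance is at most $\kappa^2(V(t)-V(t-1))$. Hence the martingale $Z_n=\sum_{t\le n}D_t(1+V(t))^{-2/3}$ satisfies
$$EZ_n^2\le\kappa^2\int_0^\infty(1+v)^{-4/3}\,dv=3\kappa^2.$$
Doob's inequality gives $E\sup_n Z_n^2\le12\kappa^2$. Summation by parts gives $|\sum_{t\le n}D_t|\le2(1+V(n))^{2/3}\sup_t|Z_t|$. So there are random constants $C_j$, with $\sup_jEC_j<\infty$, such that for all $g$ and $n$,
$$\begin{aligned}R_g(n,B_j)&\le\mu_aV_g(n,B_j)+C_j(1+V_g(n,B_j))^{2/3},\\ R_g(n,a)&\ge\mu_aV_g(n,a)-C_j(1+V_g(n,a))^{2/3}.\end{aligned}$$
By Fatou's lemma, almost surely the $C_j$ are bounded along a subsequence. Fix such a sample path, and consider only $j$ in that subsequence.

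Put $u_f(n)=\sum_{t\le n}\pi_f(t,a)$. This tends to infinity and is at most $V_g(n,a)$ whenever $f\in N(g)$. Dividing the two inequalities gives $C$ and $n_0$, independent of $j$, such that whenever $n\ge n_0$ and $\rho_n(B_j)\le1$,
$$\pi_f(n+1,B_j)\le\big(\rho_n(B_j)+Cu_f(n)^{-1/3}\big)\,\pi_f(n+1,a)\quad\text{for all }f.\tag{3}$$
Summing over neighborhoods as before,
$$\rho_{n+1}(B_j)\le\rho_n(B_j)+C\sum_f\frac{u_f(n+1)-u_f(n)}{u_f(n)^{4/3}}.$$
The last term is summable in $n$ by the integral test, since $u_f$ has increments at most one. Enlarge $n_0$ so that its sum from $n_0$ on is below $\eta$. Since $B_j\downarrow\emptyset$, we can then choose $j$ with $\rho_{n_0}(B_j)<\eta$. By induction, $\rho_n(B_j)<2\eta$ for all $n\ge n_0$, and (3) gives the required bound. ∎
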